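\documentclass[12pt]{article}
\usepackage{amsthm,amsmath,amssymb,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\renewcommand{\P}{\mathrm{P}}
\newcommand{\E}{\mathrm{E}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}

\title{\bf Sharp thresholds for the asymptotic validity of a spatial rank test, uniformly over dimension and at arbitrarily small levels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two-sample location statistics are often referred to a weighted chi-square law whose weights are sample eigenvalues. The usual justifications of this practice restrict the dimension or the covariance structure, and keep the level fixed. We remove these restrictions for the spatial rank test calibrated by the pooled rank covariance. Suppose that the two samples have a common atomless distribution and that their sizes satisfy $n_1/n\to\tau\in(0,1)$, where $n=n_1+n_2$. We find the limit of the largest ratio of actual to nominal size over all dimensions, all such distributions and all levels in $(0,0.3]$. If $|n_1-n_2|/n^{3/4}\to\kappa$, this limit is $\sup_{x\ge0}e^{-x^4}\cosh(4\kappa x^3/3)$. It equals one precisely when $\kappa\le\kappa_*\approx1.199$. Multiplying the statistic by $4n_1n_2/n^2$ makes the test asymptotically valid in this uniform sense for every $\tau$, and for $\tau\ne1/2$ we determine the critical multiplier. At levels tending to zero, the upper bounds hold for every antisymmetric kernel and every common distribution, without moment conditions. The main tool is a dimension-free comparison between the permutation tail of a nonnegative quadratic form and its Gaussian tail.
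\end{abstract}

\section{Introduction}\label{sec:intro}

Asymptotic two-sample tests for high-dimensional data come with conditions on the growth of the dimension $p$, on the covariance spectrum and on moments (see, e.g., \citealp{BS,CQ,CC}). These conditions are hard to check from one data set. \citet{KCDG} therefore asked for a test that is valid uniformly over $p$. They compare a kernel-based statistic with a weighted sum of $\chi^2_1$ variables, using the eigenvalues of an estimated covariance matrix as weights. The spatial sign kernel is their choice for heavy-tailed data.

Their validity theorem needs no relation between $n$ and $p$, but it still needs conditions on the population. It assumes a factor model for the projections of the kernel and a limiting form for the spectrum. It also assumes a bounded effective rank for the plain covariance estimator, or a bandable covariance for the tapered one. Their simulations suggest that more is true. With the spatial sign kernel and nominal level $0.05$, the tapered test has size about $0.16$ under equi-correlation at $p=100$. The non-tapered test never has size above $0.055$, even when $p>n$ and its weights are poor estimates. This raises the question of whether calibration by sample eigenvalues needs any structural assumption at all.

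In this work, we answer the question for the version of the test that uses the pooled rank covariance. We ask for uniformity over the level as well, because an analytic p-value is most useful at the very small levels of multiple testing, where resampling is expensive. Let $\mathcal R_n$ be the supremum of the ratio of actual to nominal size over all dimensions, all atomless null distributions and all levels in $(0,0.3]$. Assuming $n_1/n\to\tau\in(0,1)$, we prove that
\[
\frac{|n_1-n_2|}{n^{3/4}}\to\kappa\in[0,\infty]\quad\text{implies}\quad
\mathcal R_n\to\sup_{x\ge0}\;e^{-x^4}\cosh\Big(\frac43\kappa x^3\Big).
\]
The limit is one for $\kappa\le\kappa_*\approx1.199$, and it is larger than one beyond this point. Uniform validity is thus decided by the two sample sizes, which the experimenter knows. For other designs, it is restored by a multiplier that depends only on $n_1$ and $n_2$.

Related work in statistics mostly concerns a fixed level. \citet{WX} calibrate the statistic of \citet{CQ} by randomization, for arbitrary covariances under a fourth-moment condition on all nonnegative quadratic forms. \citet{FW} study a spatial sign test under elliptical symmetry, and \citet{KR} obtain dimension-agnostic tests by sample splitting. Relative error bounds for univariate sampling without replacement are given by \citet{HRW}. They yield a ratio tending to one for standardized deviations of order $o(n^{1/6})$, whereas our worst case occurs at order $n^{1/4}$.

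The closest results in probability concern independent symmetric signs. \citet{P94} bounded the tail of a quadratic form in such signs by $2e^3/9$ times its Gaussian tail when the matrix is a projection. \citet{CLT} obtained a universal constant for nonnegative matrices of rank two and conjectured that one exists for all ranks. For rank one, \citet{P12} showed that the constant tends to one in the far tail, as \citet{Efron} had conjectured. The two-sample problem requires an asymptotically exact constant for every rank, and for signs that are biased and have a fixed sum. We prove such a comparison. The corresponding statement for symmetric signs follows as a by-product.

Our null hypothesis is that of the location shift model, so the two populations coincide under it. We do not treat the Behrens--Fisher problem. Validity means an upper bound on the size, and the test can be conservative for a given distribution.

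Section~\ref{sec:theory} states the tail comparison. Section~\ref{sec:tests} defines the test and gives its worst-case size. Section~\ref{sec:numbers} evaluates the constants, and Section~\ref{sec:conclusion} lists what remains open. All proofs are in the Appendix.

\section{Uniform-over-dimension tail comparison}\label{sec:theory}

Let $n=n_1+n_2$ and $\beta=(n_1-n_2)/n$. Limits are taken as $n\to\infty$, possibly along a subsequence, under the following condition.
\begin{enumerate}[label=(C\arabic*)]
\item $n_1/n\to\tau\in(0,1)$.\label{C1}
\end{enumerate}
Let $\varepsilon_1,\dots,\varepsilon_n$ be independent signs with mean $\beta$. For a multiplier $\gamma_n\in(0,1]$, put
\[
\eta_i=\sqrt{\gamma_n/(1-\beta^2)}\,(\varepsilon_i-\beta),
\]
so that $\eta_i$ has mean zero and variance $\gamma_n$. We write $\P_k$ and $\E_k$ for probability and expectation given that exactly $k$ signs are positive. Thus $\P_{n_1}$ is the permutation law of the group labels. Throughout, $g\sim N_n(0,I)$, the variables $W_1,W_2,\dots$ are independent $\chi^2_1$, and $\one$ is the vector of ones. The operator and Frobenius norms of a matrix are $\|\cdot\|$ and $\|\cdot\|_F$. Define
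\[
\Lambda(\kappa)=\sup_{x\ge0}e^{-x^4}\cosh\Big(\frac43\kappa x^3\Big),\qquad
\gamma_*(\tau)=\frac{2\tau(1-\tau)}{2\tau-1}\log\frac{\tau}{1-\tau},
\]
with $\Lambda(\infty)=\infty$. Note that $4\tau(1-\tau)<\gamma_*(\tau)<1$ for $\tau\neq1/2$. We consider three alternative assumptions.
\begin{enumerate}[label=(A\arabic*)]
\item $\gamma_n=1$ and $|n_1-n_2|/n^{3/4}\to\kappa<\infty$.\label{A1}
\item $\gamma_n=4n_1n_2/n^2$.\label{A2}
\item $\tau\ne1/2$ and $\gamma_n=\gamma$ for a fixed $\gamma\in(0,\gamma_*(\tau))$.\label{A3}
\end{enumerate}
Set $\Lambda_0=\Lambda(\kappa)$ under \ref{A1}, and $\Lambda_0=1$ under \ref{A2} or \ref{A3}.

\begin{theorem}[Permutation tail comparison]\label{thm:tail}
Assume \ref{C1} and one of \ref{A1}--\ref{A3}. For each $n$, let $A$ be a nonzero nonnegative definite $n\times n$ matrix with $A\one=0$, let $t$ be a real number, and put $\alpha_n=\P(g^\top Ag\ge t)$.
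\begin{enumerate}[label=(\alph*)]
\item If $\alpha_n\to0$, at any rate, then
\[
\limsup_{n\to\infty}\ \P_{n_1}(\eta^\top A\eta\ge t)/\alpha_n\le\Lambda_0 .
\]
\item If $\alpha_n\to\alpha\in(0,0.3]$ and $\max_iA_{ii}/\|A\|_F\to0$, then $\limsup_n\P_{n_1}(\eta^\top A\eta\ge t)\le\alpha$.
\end{enumerate}
\end{theorem}

In our application $A$ is a Gram matrix of $n$ vectors in $\mathbb R^p$. Part (a) places no condition on its rank, spectrum or diagonal, which is the source of uniformity over $p$ and over the distribution. An intermediate step of the proof gives the following statement for symmetric signs.

\begin{corollary}\label{cor:rad}
There is a bounded function $\epsilon$ on $(0,1]$, with $\epsilon(\alpha)\to0$ as $\alpha\to0$, such that for independent symmetric signs $\varepsilon_i$, any vectors $v_1,\dots,v_n$ in a Hilbert space, not all zero, and any $t$,
\[
\P\Big(\Big\|\sum_i\varepsilon_iv_i\Big\|\ge t\Big)\le\{1+\epsilon(\alpha)\}\,\alpha,\qquad\text{where }\ \alpha=\P\Big(\Big\|\sum_ig_iv_i\Big\|\ge t\Big).
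\]
\end{corollary}

\begin{remark}
The boundedness of $\epsilon$ is the statement conjectured by \citet[Section 4.2]{CLT}. For real coefficients, \citet{P12} gives an explicit $\epsilon$. Our constants are not explicit.
\end{remark}

\section{Two-sample location tests}\label{sec:tests}

Let $X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent random samples from $F(\cdot-\mu_1)$ and $F(\cdot-\mu_2)$ on $\mathbb R^p$. We test $\mathrm H_0:\mu_1=\mu_2$. Let $h_p$ be a measurable kernel with values in $\mathbb R^p$ that is antisymmetric, i.e., $h_p(x,y)=-h_p(y,x)$. The main example is the spatial sign kernel $h_p(x,y)=(x-y)/\|x-y\|$, with $h_p(x,x)=0$. Write $Z_1,\dots,Z_n$ for the pooled sample, and define
\[
S_{n,p}=\frac1{nn_1n_2}\Big\|\sum_{i=1}^{n_1}\sum_{j=1}^{n_2}h_p(X_i,Y_j)\Big\|^2,\qquad
R_i=\frac1n\sum_{j=1}^nh_p(Z_i,Z_j),\qquad
\hat\Sigma_p=\frac1n\sum_{i=1}^nR_iR_i^\top .
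\]
For the spatial sign kernel, the $R_i$ are the pooled spatial ranks (see \citealp{CM}). Let $\hat\lambda_1,\dots,\hat\lambda_p$ be the eigenvalues of $\hat\Sigma_p$. The test rejects at level $\alpha$ when the p-value
\[
\hat\alpha_{n,p}=\P\Big(\sum_{r=1}^p\hat\lambda_rW_r\ge\gamma_nS_{n,p}\,\Big|\,Z_1,\dots,Z_n\Big)
\]
is at most $\alpha$. For $\gamma_n=1$, this compares $S_{n,p}-\tr\hat\Sigma_p$ with a quantile of $\sum_r\hat\lambda_r(W_r-1)$. It is the non-tapered procedure of \citet{KCDG}, except that the centring and the weights are both computed from the pooled ranks.

\begin{remark}
Some such change is needed for uniformity over the level. Take $p=1$, the sign kernel and a continuous $F$. With null probability $2/\binom n{n_1}$ the two samples do not overlap. The unpooled covariance estimator of \citet{KCDG} is then zero while their statistic is positive (for $n_1,n_2\ge2$), so their test rejects at every level.
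\end{remark}

For the spatial sign kernel, define the worst-case size ratio
\[
\mathcal R_n=\sup_{p\in\mathbb N}\ \sup_{F\text{ atomless}}\ \sup_{0<\alpha\le0.3}\ \frac{\P_{\mathrm H_0}(\hat\alpha_{n,p}\le\alpha)}{\alpha}.
\]
We can now state the main result.

\begin{theorem}\label{thm:main}
Assume \ref{C1}.
\begin{enumerate}[label=(\alph*)]
\item If $\gamma_n=1$ and $|n_1-n_2|/n^{3/4}\to\kappa\in[0,\infty]$, then $\mathcal R_n\to\Lambda(\kappa)$. The limit equals one if and only if
\[
\kappa\le\kappa_*=\frac34\inf_{y>0}\frac{y}{(\log\cosh y)^{3/4}}\approx1.199 .
\]
\item If $\gamma_n=4n_1n_2/n^2$, then $\limsup_n\mathcal R_n\le1$.
\item Let $\tau\ne1/2$ and let $\gamma_n=\gamma$ be fixed. Then $\limsup_n\mathcal R_n\le1$ if $\gamma<\gamma_*(\tau)$, and $\mathcal R_n\to\infty$ if $\gamma>\gamma_*(\tau)$.
\end{enumerate}
\end{theorem}

The upper bounds use the form of the kernel and the absence of atoms only at levels bounded away from zero. The next result applies, for instance, to $h_p(x,y)=x-y$ with Cauchy or discrete data.

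\begin{theorem}\label{thm:kernel}
Let $p$, the antisymmetric kernel $h_p$ and the distribution $F$ be arbitrary.
\begin{enumerate}[label=(\alph*)]
\item Under \ref{C1} and one of \ref{A1}--\ref{A3}, for every positive sequence $\bar\alpha_n\to0$,
\[
\limsup_{n\to\infty}\ \sup_{p,\,h_p,\,F}\ \sup_{0<\alpha\le\bar\alpha_n}\P_{\mathrm H_0}(\hat\alpha_{n,p}\le\alpha)/\alpha\le\Lambda_0 .
\]
\item Let $\gamma_n=1$. For each $K$ there is a constant $C_K$, depending only on $K$, such that $\P_{\mathrm H_0}(\hat\alpha_{n,p}\le\alpha)\le C_K\alpha$ for all $\alpha\in(0,1)$ and all $n_1,n_2\ge1$ with $|n_1-n_2|\le Kn^{3/4}$.
\end{enumerate}
\end{theorem}

\begin{remark}
The spatial sign tests in \ref{A1}--\ref{A3} are also consistent uniformly over $p$. Since $\tr\hat\Sigma_p\le1$, Jensen's and Markov's inequalities give $\hat\alpha_{n,p}\le\sqrt2\exp(-\gamma_nS_{n,p}/4)$. Moreover, $S_{n,p}=(n_1n_2/n)\|\hat\delta_p\|^2$, where the average $\hat\delta_p$ of the $h_p(X_i,Y_j)$ estimates $\delta_p=\E h_p(X_1,Y_1)$ with mean squared error at most $1/n_1+1/n_2$. Hence, for $\alpha\le0.3$, the power tends to one whenever $n\|\delta_p\|^2/\log(1/\alpha)\to\infty$.
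\end{remark}

\section{Comparison of designs}\label{sec:numbers}

Table~\ref{tab} evaluates the constants in Theorem~\ref{thm:main}. Beyond the threshold the worst-case ratio rises quickly, since $\frac12e^{\kappa^4/3}\le\Lambda(\kappa)\le e^{\kappa^4/3}$. The simple multiplier in \ref{A2} is close to the critical one when the imbalance is moderate.

\begin{table}[h]
\centering
\caption{The limiting worst-case size ratio without a multiplier (left), and the two multipliers (right).}\label{tab}
\medskip
\begin{tabular}{c|cccc}
\hline
$\kappa$&$\le\kappa_*$&1.3&1.5&2\\ \hline
$\Lambda(\kappa)$&1&1.30&2.70&104\\ \hline
\end{tabular}\qquad
\begin{tabular}{c|cccc}
\hline
$\tau$&4/9&1/3&1/5&1/10\\ \hline
$4\tau(1-\tau)$&0.988&0.889&0.640&0.360\\
$\gamma_*(\tau)$&0.992&0.924&0.739&0.494\\ \hline
\end{tabular}
\end{table}

\citet{KCDG} use sample sizes $(40,50)$ in their simulations and $(40,22)$ for the colon data. These give $|n_1-n_2|/n^{3/4}\approx0.34$ and $0.81$, both below $\kappa_*$. The theorem is asymptotic, so these figures are only a guide at such sample sizes.

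\section{Conclusions}\label{sec:conclusion}

In the shift model with an atomless distribution, the validity of the pooled spatial rank test does not depend on estimating the eigenvalues well. For designs that are balanced to within the threshold of Theorem~\ref{thm:main}, it is asymptotically valid in relative terms, simultaneously for all dimensions, distributions and levels up to $0.3$. A known multiplier extends this to all designs satisfying \ref{C1}.

We have not obtained a rate of convergence for $\mathcal R_n$ or settled the boundary case $\gamma=\gamma_*(\tau)$. Nor do we know the analogous thresholds for more than two samples.

\section*{Appendix: Proofs of mathematical results}

Until the end of the proof of Theorem~\ref{thm:tail}, we assume \ref{C1} and one of \ref{A1}--\ref{A3}, and $n$ is large. Positive constants $c,C$ may change from line to line. They may depend on the sequence $(n_1,n_2,\gamma_n)$ and on quantities declared fixed, but not on $n$, the matrix or the threshold. The two values of $\eta_i$ are bounded, and their probabilities and $\gamma_n$ are bounded away from zero. We write $N$ for an independent standard normal variable.

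The proof of Theorem~\ref{thm:tail}(a) has three stages. Lemma~\ref{lem:replace} compares independent signs with Gaussian variables for a wide, smooth test function. Lemma~\ref{lem:indep} passes from this function to a tail probability without losing a constant. Lemma~\ref{lem:slice} conditions on the group sizes. We draw on Lindeberg's replacement method, the Gaussian (Hubbard--Stratonovich) linearization of a quadratic form, and the zero-bias identity of \citet{GR}.

We also use the following consequence of \citet[Theorem 2]{RSA}. For nonnegative weights, not all zero,
\begin{equation}\label{eq:RSA}
\P\Big(\sum_r\lambda_rW_r\ge\sum_r\lambda_r\Big)\ge\P(W_1\ge1)>0.31 .
\end{equation}

For real $a$, put
\[
\ell(a)=\log\E e^{a\eta_1}-a^2/2,\qquad\omega(a)=\beta^2a^2+\min(a^2,a^4),
\]
and let $\Lambda_n$ be the supremum of $\frac12\{e^{\sum_i\ell(a_i)}+e^{\sum_i\ell(-a_i)}\}$ over all $a\in\mathbb R^n$ with $\sum_ia_i=0$.

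\begin{lemma}\label{lem:cgf}
For all real $a$, we have $\ell(a)\le C/n-c\,\omega(a)$ and
\begin{equation}\label{eq:der}
|\ell'(a)|\le C|a|(\beta^2+a^2),\qquad|\ell''(a)|\le C(\beta^2+a^2),\qquad|\ell'''(a)|\le C(|\beta|+|a|).
\end{equation}
Under \ref{A2} or \ref{A3}, $\ell\le0$. In all three cases, $\limsup_n\Lambda_n\le\Lambda_0$.
\end{lemma}

\begin{proof}
Let $h=\artanh\beta$ and $s=\sqrt{\gamma_n/(1-\beta^2)}$, so that $s^2=1+O(\beta^2)$. We have $\ell(0)=\ell'(0)=0$ and
\[
\ell''(a)=s^2-1-s^2\tanh^2(h+sa),
\]
which gives \eqref{eq:der}.

Under \ref{A2}, $s=1$ and $\ell(a)=-a^2\int_0^1(1-x)\tanh^2(h+ax)\,dx$. On a subset of $[0,1/2]$ of measure at least $1/4$ we have $|h+ax|\ge(|h|+|a|)/16$. Hence $\ell\le-c\,\omega$.

Under \ref{A3}, the same bound follows from the inequality of \citet{KS},
\[
\log\E e^{a(\varepsilon_1-\beta)}\le\frac{\beta a^2}{2\artanh\beta}
\]
(see \citealp{BK}, for a proof), because $s^2\beta/h\to\gamma/\gamma_*(\tau)<1$.

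Under \ref{A1}, the bound for \ref{A2}, applied at $sa$, gives $\ell(a)\le-c\,\omega(a)+\beta^2a^2$. Now $\beta^2a^2\le\frac c2\min(a^2,a^4)+C\beta^4$ and $\beta^4=O(1/n)$, which proves the first assertion.

It remains to bound $\Lambda_n$ under \ref{A1}. Here $\ell''(0)=0$, $\ell'''(0)=-2s\beta$, $\ell^{(4)}(0)\to-2$, and $\ell^{(5)}$ is bounded. Fix $\epsilon\in(0,1)$. There is $a_0>0$ such that, for large $n$,
\[
\ell(a)\le-\frac{s\beta a^3}3-\frac{(1-\epsilon)a^4}{12}\quad(|a|\le a_0),\qquad\ell(a)\le0\quad(|a|>a_0).
\]
Since $\Lambda_n\ge1$, the first assertion lets us restrict the supremum to $\sum_i\omega(a_i)\le C$. Let $\sum'$ denote summation over $|a_i|\le a_0$. The remaining coordinates have bounded absolute sum, so $\sum'a_i=O(1)$. Also $\sum'a_i^4=12x^4$ for some bounded $x\ge0$. Expanding $(a^2-ra-r^2/2)^2\ge0$ gives
\[
2ra^3\le a^4+r^3a+r^4/4 .
\]
Summing this with $r=\pm2xn^{-1/4}$ yields $|\sum'a_i^3|\le4x^3n^{1/4}+o(1)$. As $|\beta|n^{1/4}\to\kappa$, the expression defining $\Lambda_n$ is at most $e^{-(1-\epsilon)x^4}\cosh\{\frac43\kappa x^3+o(1)\}$. Thus $\limsup_n\Lambda_n\le\Lambda(\kappa(1-\epsilon)^{-3/4})$. Let $\epsilon\to0$ and use the continuity of $\Lambda$.
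\end{proof}

In what follows, $B$ is a nonnegative definite matrix with $\|B\|<1/2$, and $T\ge0$. Define
\[
Q(z)=z^\top Bz-T,\qquad Q=Q(\eta),\qquad M=\E e^{Q(g)},\qquad\xi=T(\beta^2+n^{-1/2}),
\]
\[
u=B\eta,\qquad\rho_i=|u_i|+B_{ii}^{1/2},\qquad\Omega=1+\sum_i\omega(\rho_i),\qquad D=\sum_i\rho_i^4 .
\]
Note that $D\le\Omega^2$. From now on, $a\sim N_n(0,2B)$ is independent of $\eta$ and $g$. Then $\E e^{a^\top z}=e^{z^\top Bz}$, and tilting by $e^{a^\top z}$ changes the law of $a$ to $N_n(2Bz,2B)$.

\begin{lemma}\label{lem:exp}
We have $\E e^{Q+c\Omega}\le CM$ and $\P(Q\ge0)\le CMe^{-c\xi}$.
\end{lemma}

\begin{proof}
Integrating over $\eta$ first and using Lemma~\ref{lem:cgf}, we get
\[
\E\exp\Big\{a^\top\eta+c\sum_i\omega(a_i)\Big\}\le C\,\E e^{\|a\|^2/2}=C\,\E e^{g^\top Bg}.
\]
On the left side, condition on $\eta$ and tilt $a$. Then $a_i\sim N(2u_i,2B_{ii})$, so $|a_i|\ge\rho_i$ with probability at least $\P(N\ge1)$. Jensen's inequality gives the first bound.

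Next, let $B'=\frac32B-B^2$. It is nonnegative definite, and $I-2B'=(I-2B)(I-B)$. Hence
\[
\E e^{g^\top B'g}=\det(I-B)^{-1/2}\,\E e^{g^\top Bg}\le Me^{T+\tr B}.
\]
The first bound, applied to $B'$, now gives $\E\exp(\frac32Q+\frac12T-\sum_i\rho_i^2)\le CM$. Therefore $\P(Q\ge0,\ \sum_i\rho_i^2\le T/4)\le CMe^{-T/4}\le CMe^{-\xi/8}$. If $\sum_i\rho_i^2>T/4$, then $\Omega>\xi/8$, because $(\beta^2+n^{-1/2})\sum_i\rho_i^2\le2\Omega$. The first bound covers this event.
\end{proof}

Put $\phi_m(y)=e^y\sech(y/m)$. In the next lemma, the constants do not depend on $m$.

\begin{lemma}\label{lem:replace}
Under \ref{A1}, assume that $B\one=0$. There is $m_0>1$ such that, for $m\ge m_0$,
\[
\E\phi_m(Q)\le(\Lambda_n+C/m)\,\E\phi_m(Q(g)).
\]
\end{lemma}

\begin{proof}
Let $z^{(k)}=(g_1,\dots,g_k,\eta_{k+1},\dots,\eta_n)^\top$ and $H_k=\exp(a^\top z^{(k)})\sech\{Q(z^{(k)})/m\}$. Define
\[
J_k=\E H_k,\qquad\tilde J_k=\E\big[e^{\ell(a_1)+\dots+\ell(a_k)}H_k\big],\qquad\Delta_k=\E\big[\min\{\omega(a_k),1\}H_k\big].
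\]
These are finite, and $J_0=e^T\E\phi_m(Q)$ and $J_n=e^T\E\phi_m(Q(g))$. We claim that
\begin{equation}\label{eq:step}
\E\,\big|\E[H_{k-1}-e^{\ell(a_k)}H_k\mid a]\big|\le C\Delta_k/m .
\end{equation}

Suppose that \eqref{eq:step} holds. Lemma~\ref{lem:cgf} gives $e^{\ell}\le e^{C/n}-c\min(\omega,1)$. For large $m$, it follows that $J_{k-1}+c\Delta_k\le e^{C/n}J_k$. Hence $J_k\le CJ_n$ for every $k$, and summation gives $\sum_k\Delta_k\le CJ_n$. The weights in $\tilde J_k$ are bounded functions of $a$, so \eqref{eq:step} also gives $|\tilde J_{k-1}-\tilde J_k|\le C\Delta_k/m$. Thus
\[
J_0=\tilde J_0\le\tilde J_n+CJ_n/m .
\]
The map $(a,g)\mapsto(-a,-g)$ preserves both the law of $(a,g)$ and $H_n$. Under \ref{A1} we have $\sum_ia_i=0$, so $\tilde J_n\le\Lambda_nJ_n$. In the other two cases this holds because $\ell\le0$. The lemma follows.

To prove \eqref{eq:step}, condition on all coordinates of $z^{(k)}$ but the $k$-th. Let $z$ be the vector with these coordinates and $z_k=0$, and tilt $a$ by $e^{a^\top z}$. Put
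\[
v=(Bz)_k,\qquad b=B_{kk},\qquad\rho=|v|+\sqrt b,\qquad G(x)=\sech\{(Q(z)+2vx+bx^2)/m\}.
\]
After the tilt, $a_k$ has the law of $w=2v+\sqrt{2b}\,N$. Given $w$, let $\eta_w$ have the law of $\eta_k$ tilted by $e^{w\eta_k}$. It suffices to show that
\begin{equation}\label{eq:one}
\E\Big[e^{\ell(w)+w^2/2}\,\big|\E\{G(\eta_w)-G(w+g_k)\mid w\}\big|\Big]\le\frac Cm\,\E\Big[\min\{\omega(w),1\}\,e^{w^2/2}G(w+g_k)\Big].
\end{equation}
Since $b<1/2$ and $|\sech^{(j)}|\le C\sech$, we have, for $1\le j\le4$,
\[
|G^{(j)}(x)|\le\frac Cm\rho^j(1+|x|)^jG(x),\qquad\Big|\log\frac{G(x)}{G(0)}\Big|\le\frac{\rho^2+2x^2}m .
\]
Given $w$, the $j$-th cumulants of $\eta_w$ and $w+g_k$ differ by $\ell^{(j)}(w)$. Expand $G$ at zero to third order, with a fourth-order remainder. By \eqref{eq:der}, the absolute value in \eqref{eq:one} is at most
\[
\frac CmG(0)\Big\{(\rho|w|+\rho^2)(\beta^2+w^2)+\rho^3(|\beta|+|w|)+\rho^4\Big\}(1+|w|)^Ce^{(\rho^2+4w^2)/m}.
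\]
We also have $e^{\ell(w)+w^2/2}\le e^{C|w|}$. Use $|w|\le2\rho(1+|N|)$ inside the braces and $|w|\le2\rho+|N|$ outside them. For large $m$, the left side of \eqref{eq:one} is then at most
\[
Cm^{-1}G(0)(\beta^2\rho^2+\rho^4)\,e^{C\rho+C\rho^2/m}.
\]
With probability at least $c$, we have $\rho\le|w|\le3\rho$ and $|g_k|\le1$. So the expectation on the right side of \eqref{eq:one} is at least
\[
c\,G(0)\min\{\omega(\rho),1\}\,e^{\rho^2/2-C\rho^2/m}.
\]
As $\beta^2\rho^2+\rho^4\le2(1+\rho)^4\min\{\omega(\rho),1\}$, these two bounds prove \eqref{eq:one} for large $m$.
\end{proof}

We now choose $B$ and $T$ by a saddlepoint equation. Suppose that $\alpha_n=\P(g^\top Ag\ge t)\to0$. By \eqref{eq:RSA}, eventually $t>\tr A$. There is then a unique $\theta\in(0,1/(2\|A\|))$ with $\tr\{A(I-2\theta A)^{-1}\}=t$. Set
\begin{equation}\label{eq:saddle}
B=\theta A,\qquad T=\theta t,\qquad L=T-\tr B=2\tr\{B^2(I-2B)^{-1}\}.
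\end{equation}

\begin{lemma}\label{lem:gauss}
Under \eqref{eq:saddle}, $L\to\infty$, $M\le CL\alpha_n$, and $\E\phi_m(Q(g))/\alpha_n\to\pi m$ for each fixed $m$.
\end{lemma}

\begin{proof}
Let $f$ be the density of a finite sum $\zeta=\sum_rb_r(W_r-1)$, where $b_1\ge b_2\ge\dots>0$ and $\sum_rb_r^2=1$. We first show that, with absolute constants,
\begin{equation}\label{eq:dens}
f+|f'|\le C\ \text{ on }[-c,\infty),\qquad f(0)\ge c .
\end{equation}
For $x>-1$, Fourier inversion gives
\[
f(x)=\frac1{2\pi i}\int e^{-zx}\prod_re^{-b_rz}(1-2b_rz)^{-1/2}\,dz .
\]
Since $x+\sum_rb_r>0$, Jordan's lemma lets us move the contour from the imaginary axis to the two rays $\operatorname{Re}z=|z|/4$. There, with $v=2b_r|z|$,
\[
|e^{-b_rz}(1-2b_rz)^{-1/2}|^{-4}=e^{v/2}(1-v/2+v^2)\ge e^{c\min(v,v^2)}.
\]
The product therefore has modulus at most $e^{-c\min(|z|,|z|^2)}$, which proves the first part of \eqref{eq:dens}. If $b_1$ is below a small absolute constant, the second part follows from the bound on $f'$ and the Berry--Esseen theorem. Otherwise, Cantelli's and Chebyshev's inequalities place $\sum_{r\ge2}b_r(W_r-1)$ in $[-C,b_1/2]$ with probability at least $c$. Convolution with the density of $b_1(W_1-1)$ then gives $f(0)\ge c$.

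Let $x_r$ be the eigenvalues of $2B(I-2B)^{-1}$, and put $\sigma^2=\sum_rx_r^2/4$. Under the law tilted by $e^{Q(g)}$, the variable $Q(g)$ is distributed as $\sum_rx_r(W_r-1)/2=\sigma\zeta$, with $\zeta$ of the above form. Hence
\[
\alpha_n=M\int_0^\infty e^{-\sigma x}f(x)\,dx,\qquad\E\phi_m(Q(g))=M\,\E\sech(\sigma\zeta/m).
\]
We have $\log M=\frac12\sum_r\{\log(1+x_r)-x_r\}\ge-\sigma^2$. So \eqref{eq:dens} and $\alpha_n\to0$ force $\sigma\to\infty$. By \eqref{eq:dens} again, the two displayed quantities are asymptotic to $Mf(0)/\sigma$ and $\pi mMf(0)/\sigma$. Finally, $L=\frac12\sum_rx_r^2/(1+x_r)\ge2\sigma^2/(1+2\sigma)$.
\end{proof}

\begin{lemma}\label{lem:indep}
Assume \eqref{eq:saddle} and, under \ref{A1}, that $A\one=0$. For each fixed real $y$,
\[
\limsup_{n\to\infty}\P(Q\ge y)/\alpha_n\le\Lambda_0e^{-y},\qquad\E[\Omega^2;Q\ge y]=O(\alpha_n\log^2L).
\]
\end{lemma}

\begin{proof}
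\emph{Step 1: preliminary bounds.} The function $\phi_{m_0}$ increases to infinity. By Lemmas~\ref{lem:replace} and \ref{lem:gauss},
\begin{equation}\label{eq:crude}
\P(Q\ge y)\le C\alpha_n/\phi_{m_0}(y)\qquad\text{for all }y .
\end{equation}
Put $L'=T-\gamma_n\tr B\ge L$, $V=2\gamma_n\|u\|^2/L'$ and $\Theta=\Omega+V$. Under the Gaussian law tilted by $e^{Q(g)}$, the variable $2\|Bg\|^2/L$ is a convex combination of $\chi^2_1$ variables, by \eqref{eq:saddle}. Lemma~\ref{lem:exp} for the matrix $B+B^2/(2L)$ and Jensen's inequality give
\[
\E e^{Q+V/4}\le C\,\E\exp\{Q(g)+\|Bg\|^2/(2L)\}\le CM\,\E e^{W_1/4}.
\]
Together with Lemma~\ref{lem:exp} for $B$, this yields $\E e^{Q+c\Theta}\le CL\alpha_n$. Split according to whether $\Theta$ exceeds a large multiple of $\log L$, and use \eqref{eq:crude}. We obtain
\begin{equation}\label{eq:theta}
\E[\Theta^2;Q\ge y]=O(\alpha_n\log^2L),
\end{equation}
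which contains the second assertion.

\emph{Step 2: integration by parts.} Fix a smooth bounded function $f(y,v)$ on $\mathbb R\times[0,\infty)$ that has bounded first and second derivatives and vanishes for $|y|\ge b$. We show that
\begin{equation}\label{eq:stein}
\E[f(Q,V)-Vf_y(Q,V)]=o(\alpha_n).
\end{equation}
Regard $G_i=u_if(Q,V)$ as a function of the $i$-th coordinate, on the segment between the two values of $\eta_i$. A centred two-point variable satisfies $\E[\eta_iG_i(\eta_i)]=\gamma_n\E G_i'(U)$, where $U$ is independent and uniform on that segment. Replacing $U$ by $\eta_i$ costs at most $C\,\E\sup|G_i''|$.

The first and second derivatives in this coordinate are $2u_i$ and $2B_{ii}$ for $Q$, and $4\gamma_n(Bu)_i/L'$ and $4\gamma_n(B^2)_{ii}/L'$ for $V$. Let $r_i=|u_i|+B_{ii}+|(Bu)_i|/L'$, evaluated at either endpoint. Then $\sup|G_i''|\le Cr_i(r_i^2+B_{ii})$. By convexity of $Q$, the supremum vanishes unless $Q\ge-b$ at one of the endpoints. Each endpoint has probability at least $c$, so
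\[
\sum_i\E\sup|G_i''|\le C\,\E\Big[\sum_ir_i(r_i^2+B_{ii});\,Q\ge-b\Big]\le C\sqrt{L'}\,\E[\Theta^2;Q\ge-b].
\]
The last step is the Cauchy--Schwarz inequality, with $\sum_ir_i^2\le CL'\Theta^2$ and $\sum_i(r_i^2+B_{ii})^2\le C\Theta^2$. On the other hand,
\[
\sum_i(\eta_iG_i-\gamma_nG_i')=L'(f-Vf_y)+Qf-\frac{4\gamma_n^2\,u^\top Bu}{L'}f_v .
\]
The last two terms are $O(\Theta)$ and vanish for $Q<-b$. Take expectations, divide by $L'$ and use \eqref{eq:theta}. The left side of \eqref{eq:stein} is $O(\alpha_nL^{-1/2}\log^2L)$, as required.

\emph{Step 3: a one-sided consequence.} Fix a smooth function $H$ supported in $[-b,b]$, with $\int H(y)e^{-ry}dy\le0$ for all $r>0$. We claim that $\E H(Q)\le o(\alpha_n)$. The function
\[
\tilde H(y,v)=\int_0^\infty e^{-x}H(y+vx)\,dx
\]
has bounded derivatives and satisfies $\tilde H-v\tilde H_y=H$. It vanishes for $y\ge b$, and it is nonpositive for $y\le-b$ by the hypothesis on $H$. Let $\chi$ be smooth and nondecreasing, with $\chi=0$ below $-b-1$ and $\chi=1$ above $-b$. For $f=\chi(y)\tilde H$ we have $f-vf_y=H-v\chi'\tilde H\ge H$. The claim follows from \eqref{eq:stein}.

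\emph{Step 4: conclusion.} Fix $\epsilon>0$ and a smooth $\psi\ge0$ supported in $[-b,b]$, and put $I_\psi=\int\psi(y)e^{-y}dy$. Choose a smooth, even, compactly supported probability density $\nu\le(1+\epsilon)\pi^{-1}\sech$, and set
\[
H(y)=\psi(y)-(1+\epsilon)I_\psi\,m^{-1}e^y\nu(y/m).
\]
With $c_\nu=\int|x|\nu(x)dx$, Jensen's inequality gives
\[
\int H(y)e^{-ry}dy\le I_\psi\big[e^{b|r-1|}-(1+\epsilon)\cosh\{c_\nu m(r-1)\}\big].
\]
For large fixed $m$ this is nonpositive for every $r$. Step 3 and Lemmas~\ref{lem:cgf}, \ref{lem:replace} and \ref{lem:gauss} yield
\[
\limsup_{n\to\infty}\E\psi(Q)/\alpha_n\le(1+\epsilon)^2(\Lambda_0+C/m)I_\psi .
\]
Let $m\to\infty$ and then $\epsilon\to0$. Finally, approximate the indicator of $[y,y']$ from above by such functions $\psi$, and let $y'\to\infty$ using \eqref{eq:crude}.
\end{proof}

Fix $K>1$ and let $\mathcal K=\{k:|k-n_1|\le K\sqrt n\}$. The number of positive signs lies in $\mathcal K$ with probability at least $1-K^{-2}$, and it takes each value in $\mathcal K$ with probability at least $c/\sqrt n$. Thus, for any nonnegative function $X$ of $\eta$,
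\begin{equation}\label{eq:window}
\sum_{k\in\mathcal K}\E_kX\le C\sqrt n\,\E X .
\end{equation}

\begin{lemma}\label{lem:slice}
Suppose that $B\one=0$ and $\xi\le n^{1/10}$. Fix a smooth $\psi$ whose derivative is supported in $[-b,b]$. Then
\[
\max_{k,l\in\mathcal K}|\E_k\psi(Q)-\E_l\psi(Q)|\le Cn^{-2/5}\max_{k\in\mathcal K}\P_k(Q\ge-b)+Cn^{-3/20}\,\E[1+D;Q\ge-b].
\]
\end{lemma}

\begin{proof}
Let $\Psi(z)=\psi(Q(z))$, and let $d$ be the distance between the two values of $\eta_i$. Since $B\one=0$, we have $\sum_i\partial_i\Psi=0$. Therefore
\[
d\sum_{i:\eta_i>0}\partial_i\Psi(\eta)=-d\sum_{i:\eta_i<0}\partial_i\Psi(\eta)=\eta^\top\nabla\Psi(\eta)=2(Q+T)\psi'(Q).
\]
Draw $\eta$ from $\P_k$ and flip a uniformly chosen negative coordinate $i$. The resulting vector $\eta'$ has law $\P_{k+1}$, and given $\eta'$ the index $i$ is uniform among its positive coordinates. By the trapezoidal rule,
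\[
\Psi(\eta')-\Psi(\eta)=\tfrac d2\{\partial_i\Psi(\eta)+\partial_i\Psi(\eta')\}+O(\sup|\partial_i^3\Psi|),
\]
where the supremum is over the segment. By convexity, it vanishes unless $Q\ge-b$ at an endpoint, and it is at most $C\rho_i^3$ evaluated at that endpoint. Put $e_k=\E_k[(Q+T)\psi'(Q)]$. Since $\sum_i\rho_i^3\le n^{1/4}(1+D)$, we get
\[
\E_{k+1}\Psi-\E_k\Psi=\frac{e_{k+1}}{k+1}-\frac{e_k}{n-k}+O\big(n^{-3/4}(\E_k+\E_{k+1})[1+D;Q\ge-b]\big).
\]
Sum this between two points of $\mathcal K$. By \eqref{eq:window}, the error terms total at most $Cn^{-1/4}\E[1+D;Q\ge-b]$. We have $|e_k|\le C(T+1)\P_k(Q\ge-b)$ and $T\le n^{3/5}$, so the two end terms give the first part of the bound. Each interior $e_k$ has coefficient
\[
\frac1k-\frac1{n-k}=O\big((|\beta|+n^{-1/2})/n\big).
\]
As $|\beta|\le n^{1/4}(\beta^2+n^{-1/2})$, we have $(T+1)(|\beta|+n^{-1/2})\le Cn^{7/20}$. By \eqref{eq:window}, the interior terms total at most $Cn^{-3/20}\P(Q\ge-b)$.
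\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:tail}]
\textbf{(a)} Choose $B$ and $T$ as in \eqref{eq:saddle}, so that the event of interest is $\{Q\ge0\}$. By passing to subsequences, we may treat two cases separately. If $\xi>n^{1/10}$, we use $L\le T\le\sqrt n\,\xi$. Then \eqref{eq:window} and Lemmas~\ref{lem:exp} and \ref{lem:gauss} give
\[
\P_{n_1}(Q\ge0)\le Cn\xi e^{-c\xi}\alpha_n=o(\alpha_n).
\]

If $\xi\le n^{1/10}$, then $L\le n$, and by Lemma~\ref{lem:indep} the last term in Lemma~\ref{lem:slice} is $o(\alpha_n)$. Let $\mu_n(y)=\max_{k\in\mathcal K}\P_k(Q\ge y)/\alpha_n$. Fix $y$ and $\epsilon\in(0,1)$, and let $\psi$ increase smoothly from zero at $y-\epsilon$ to one at $y$. Some $l\in\mathcal K$ satisfies $\E_l\psi(Q)\le\E\psi(Q)/(1-K^{-2})$. Lemmas~\ref{lem:indep} and \ref{lem:slice} therefore give
\[
\mu_n(y)\le\frac{\Lambda_0e^{\epsilon-y}}{1-K^{-2}}+Cn^{-2/5}\mu_n(-|y|-1)+o(1).
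\]
By \eqref{eq:crude} and \eqref{eq:window}, $\mu_n(y)=O(n^{1/2})$ for every fixed $y$. One application of the display improves this to $O(n^{1/10})$ for every fixed $y$. A second gives $\limsup_n\mu_n(0)\le\Lambda_0e^\epsilon/(1-K^{-2})$. Let $\epsilon\to0$ and $K\to\infty$.

\textbf{(b)} Let $(B,T)$ be the positive multiple of $(A,t)$ with $\|B\|_F=1/4$, and let $B^\circ$ be $B$ with its diagonal set to zero. Along a subsequence, the ordered eigenvalues of $B$ converge to $b_1\ge b_2\ge\dots\ge0$, and $\sum_iB_{ii}^2$ converges. For $v\ge0$, put
\[
\zeta_v=\sum_rb_r(W_r-1)+\sqrt{2v}\,N .
\]
By Weyl's inequality, the eigenvalues of $B^\circ$ differ from those of $B$ by at most $\max_iB_{ii}\to0$. Separate the leading eigenvalues and apply the central limit theorem to the rest. This shows that $g^\top Bg-\tr B$ and $g^\top B^\circ g$ converge in distribution to $\zeta_{v_1}$ and $\zeta_{v_0}$, where
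\[
v_1=\frac1{16}-\sum_rb_r^2,\qquad 0\le v_0=v_1-\lim\sum_iB_{ii}^2\le v_1 .
\]
The law of $\zeta_{v_1}$ is continuous. Along a further subsequence, $T-\tr B\to x$ with $\P(\zeta_{v_1}\ge x)=\alpha$. By \eqref{eq:RSA} and $\alpha\le0.3$, we have $x>0$.

Here $M\le C$ and $\E D\le C$. If $\xi>n^{1/10}$, Lemma~\ref{lem:exp} and \eqref{eq:window} give $\P_{n_1}(Q\ge0)\to0$. Otherwise Lemma~\ref{lem:slice} gives, as in part (a),
\[
\limsup_{n\to\infty}\P_{n_1}(Q\ge0)\le\limsup_{n\to\infty}\P(Q\ge-\epsilon)\qquad\text{for every }\epsilon>0 .
\]
With $s$ as in Lemma~\ref{lem:cgf}, we have $\eta_i^2=\gamma_n-2s\beta\eta_i$. Hence
\[
\eta^\top B\eta-\tr B=\eta^\top B^\circ\eta-(1-\gamma_n)\tr B-2s\beta\sum_iB_{ii}\eta_i .
\]
If $\tau=1/2$, the last term is $o_\P(1)$. If not, $1-\gamma_n\ge c$ and the last term has variance $o(\tr B)$. In either case the right side is at most $\eta^\top B^\circ\eta+o_\P(1)$, by Chebyshev's inequality.

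We now use the invariance principle of \citet{Rotar} and \citet{MOO}. It says that a quadratic form in independent standardized variables with bounded third absolute moments has the same weak limits as its Gaussian version, provided that its matrix has zero diagonal, bounded Frobenius norm and largest row norm tending to zero. It applies because $\sum_jB_{ij}^2\le B_{ii}$. Thus $\eta^\top B^\circ\eta/\gamma_n$ converges in distribution to $\zeta_{v_0}$. Since $\gamma_n\le1$ and $x>0$, we obtain $\limsup_n\P_{n_1}(Q\ge0)\le\P(\zeta_{v_0}\ge x)$.

It remains to show that $\P(\zeta_v\ge x)$ is nondecreasing in $v$. A finite sum $\sum_r\lambda_rW_r$ with at least three terms and positive weights has a continuous density $f$. It is self-decomposable, hence unimodal \citep{Yam}. Size-biasing gives
\[
yf(y)=\sum_r\lambda_r\,\E f(y-\lambda_r\chi^2_2).
\]
Evaluated at a mode, this shows that the mode is at most the mean. So the tail function is convex to the right of the mean. Each $\zeta_v$ is a weak limit of such sums after centring, so its tail function is convex on $(0,\infty)$. The heat equation now gives
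\[
\partial_v\P(\zeta_v\ge x)=\partial_x^2\P(\zeta_v\ge x)\ge0\qquad(v>0,\ x>0).
\]
Monotonicity extends to $v=0$ because $\zeta_0$ has no atom at $x$. Hence $\P(\zeta_{v_0}\ge x)\le\alpha$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:rad}]
Consider any sequence of vector systems and thresholds with $\alpha\to0$. After adding zero vectors, we may take $n$ even and increasing. With $n_1=n_2$, assumption \ref{A2} gives $\eta=\varepsilon$. Apply Lemma~\ref{lem:indep} with $y=0$ to the Gram matrix, for which $A\one=0$ is not required. The upper limit of the ratio of the two tails is at most one. For $\alpha$ bounded away from zero, the ratio is at most $1/\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Antisymmetry gives $\sum_iR_i=0$ and $\sum_{i,j}h_p(X_i,Y_j)=n\sum_{i\le n_1}R_i$. The matrix $A=(R_i^\top R_j/n)$ therefore satisfies $A\one=0$, and it has the same nonzero eigenvalues as $\hat\Sigma_p$. Under $\mathrm H_0$, condition on the pooled sample listed in a uniformly random order. Then $\gamma_nS_{n,p}$ has the law of $\eta^\top A\eta$ under $\P_{n_1}$. If $A=0$, the p-value is one. Otherwise the conditional rejection probability is $\P_{n_1}(\eta^\top A\eta\ge t)$, where $\P(g^\top Ag\ge t)=\alpha$.

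\textbf{(a)} Theorem~\ref{thm:tail}(a) holds for every sequence $(A,t)$ with $\alpha_n\le\bar\alpha_n$. It therefore bounds the conditional size ratio uniformly.

\textbf{(b)} Suppose that the conditional size ratio tends to infinity along a sequence of admissible designs, matrices and levels. Then $\alpha\to0$. Under $\P_{n_1}$ we have $\eta^\top A\eta\le n\|A\|$, so the p-value is at least $\P(W_1\ge n)$. Hence $n\to\infty$. Along a subsequence \ref{C1} and \ref{A1} hold, and this contradicts Theorem~\ref{thm:tail}(a).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Upper bounds.} Assume one of \ref{A1}--\ref{A3}, and take any sequence of dimensions, atomless distributions and levels. We may assume that the levels converge. If their limit is zero, Theorem~\ref{thm:kernel}(a) applies.

For a positive limit, we check the condition of Theorem~\ref{thm:tail}(b). The $Z_i$ are almost surely distinct. The cosines of the three angles of a triangle, possibly degenerate, sum to at least one. Expanding the squares and grouping the terms by triangles gives
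\[
\tr A=\frac1{n^3}\sum_{i,j,k}h_p(Z_i,Z_j)^\top h_p(Z_i,Z_k)\ge\frac2{n^3}\binom n3 .
\]
Thus $\|A\|_F\ge\tr A/\sqrt n\ge c/\sqrt n$, while $A_{ii}\le1/n$. So the condition holds uniformly over the pooled samples. We conclude that $\limsup_n\mathcal R_n\le\Lambda_0$.

\emph{A least favourable family.} Fix $q\in(0,1)$. Let $Z_i=\iota_ie_1+U_i/p$, where $e_1$ is the first coordinate vector, the $\iota_i$ are Bernoulli$(q)$, the $U_i$ are uniform on the unit sphere of $\mathbb R^p$, and all are independent. This law is atomless for $p\ge2$. Keep $n$ fixed and let $p\to\infty$. Then $e_1,U_1,\dots,U_n$ become orthonormal in probability, and $A\to A_0+A_1$, where
\[
A_0=\frac1n(\iota-\hat q\one)(\iota-\hat q\one)^\top,\qquad A_1=\frac{\hat q^2\Pi_1+(1-\hat q)^2\Pi_0}{2n}.
\]
Here $\hat q$ is the mean of the $\iota_i$, and $\Pi_j$ projects onto the vectors that sum to zero and are supported on $\{i:\iota_i=j\}$. The p-value converges in probability to the one computed from $A_0+A_1$, say $\hat\alpha_n$. Hence
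\[
\mathcal R_n\ge\P(\hat\alpha_n<\alpha)/\alpha\qquad(0<\alpha\le0.3).
\]

Now let $n\to\infty$ and restrict attention to $|\hat q-q|\le n^{-1/4}$, an event whose probability tends to one. Let $y$ be $\sqrt n$ times the sample correlation between the $\iota_i$ and the group signs, and put $\lambda=\hat q(1-\hat q)$. The ranges of $A_0$ and $A_1$ are orthogonal, so
\[
\hat\alpha_n=\P\big(\lambda W_1+g^\top A_1g\ge\gamma_n\lambda y^2+\eta^\top A_1\eta\ \big|\ \iota\big),
\]
where $\eta$ is formed from the observed group signs. We have $\tr A_1\le1/2$ and $\|A_1\|\le1/(2n)$. Hence $g^\top A_1g-\tr A_1$ tends to zero in probability, and its exponential moments of each fixed order are bounded. Also $\P(W_1\ge x-d)\le Ce^{|d|}\P(W_1\ge x)$ for $x\ge0$. It follows that
\begin{equation}\label{eq:pv1}
\hat\alpha_n\le C\,\P(W_1\ge\gamma_ny^2\mid y).
\end{equation}
If $\gamma_n=1$, $\tau=1/2$ and $|y|$ is of order $n^{1/4}$, then $\eta_i^2\to1$ and $\eta^\top A_1\eta-\tr A_1\to0$. In that case, uniformly,
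\begin{equation}\label{eq:pv2}
\hat\alpha_n=(1+o(1))\,\P(W_1\ge y^2\mid y).
\end{equation}

\emph{Lower bound in (a).} Given $\hat q$, the variable $y$ is an affine function of a hypergeometric count, and its lattice span is $\delta_n=(n_1n_2\lambda/n)^{-1/2}$. Put $s_1=-2\beta/\sqrt{1-\beta^2}$ and $s_2=(1-2\hat q)/\sqrt\lambda$. Apply Stirling's formula to the four cells of the table, and use
\[
(1+v)\log(1+v)-v=v^2/2-v^3/6+v^4/12+O(|v|^5).
\]
Uniformly for lattice points $y=O(n^{1/4})$, the conditional mass at $y$ is
\[
(1+o(1))\frac{\delta_n}{\sqrt{2\pi}}\exp\Big\{-\frac{y^2}2+\frac{s_1s_2y^3}{6\sqrt n}-\frac{(1+s_1^2)(1+s_2^2)y^4}{12n}\Big\}.
\]
Take $q(1-q)=1/6$, so that $s_2^2\to2$. Fix $x>0$ and let $y_n=\sqrt2\,xn^{1/4}$. Since $\delta_ny_n\to0$, we may sum over both tails and replace the sums by integrals. This gives
\[
\liminf_{n\to\infty}\frac{\P(y_n\le|y|\le y_n+1,\ |\hat q-q|\le n^{-1/4})}{\P(W_1\ge y_n^2)}\ge e^{-x^4}\cosh\Big(\frac43\kappa x^3\Big).
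\]
For $\kappa=\infty$ the limit is infinite, as the cubic term diverges and the quartic term stays bounded. If $\kappa<\infty$, use \eqref{eq:pv2} with $\alpha=(1+\epsilon)\P(W_1\ge y_n^2)$, let $\epsilon\to0$, and take the supremum over $x$. If $\kappa=\infty$, use \eqref{eq:pv1} with $\alpha=2C\,\P(W_1\ge y_n^2)$. In both cases $\liminf_n\mathcal R_n\ge\Lambda(\kappa)$.

Finally, $\Lambda(\kappa)=1$ means that $\log\cosh(4\kappa x^3/3)\le x^4$ for all $x\ge0$. Taking $4\kappa x^3/3$ as the variable shows that this is equivalent to $\kappa\le\kappa_*$.

\emph{Lower bound in (c).} Let $\beta_0=2\tau-1$, fix $r\in(|\beta_0|,1)$, and take $q=(1+\beta_0/r)/2$. Consider tables in which $\hat q=q+O(1/n)$ and the mean group signs in the two clusters tend to $r$ and $-r$. By Stirling's formula, such a table has probability
\[
\exp\Big\{-n\int_{|\beta_0|}^r\artanh v\,dv+o(n)\Big\}.
\]
For these tables $y^2/n\to(r^2-\beta_0^2)/(1-\beta_0^2)$. By \eqref{eq:pv1},
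\[
\liminf_{n\to\infty}\frac{\log\mathcal R_n}n\ge\frac{\gamma(r^2-\beta_0^2)}{2(1-\beta_0^2)}-\int_{|\beta_0|}^r\artanh v\,dv .
\]
The right side vanishes at $r=|\beta_0|$. Its derivative there is positive exactly when
\[
\gamma>(1-\beta_0^2)\artanh(\beta_0)/\beta_0=\gamma_*(\tau).
\]
Choosing $r$ close to $|\beta_0|$ gives $\mathcal R_n\to\infty$.
\end{proof}

\end{document}
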